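# A Short Convergence Proof for Liao's Variant of Todd's Low-Complexity Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao [4] gives a variant of Todd's interior-point algorithm for linear programs that are strictly primal and dual feasible. With a suitable fixed step size it lowers a potential function by a constant at every iteration, and so reaches precision $t$ in $O(\sqrt n\,t)$ iterations if the initial potential is $O(\sqrt n\,t)$. We give a short, self-contained proof of this theorem. The proof needs neither an optimal dual slack nor a lower bound on the projected gradient at such a slack; one chain of inequalities takes their place. It covers every fixed threshold in $(0,1/2]$, which includes Liao's range, and it gives slightly better constants.

**Key words.** Linear programming, potential reduction, affine scaling, iteration bound.

## 1 Introduction

Potential functions have been used to analyze interior-point algorithms since the work of Karmarkar [3]. Ye [10] and Freund [1] obtained $O(\sqrt n\,t)$ iteration bounds from the primal-dual function $\phi(x,s)$ of Tanabe [7] and Todd and Ye [9]; see also Gonzaga [2]. Their algorithms keep a dual slack $s$, and they mix the affine-scaling and centering directions with the weight $\delta=(n+\sqrt n)/x^Ts$.

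Todd [8] showed that the slack can be confined to the analysis. His algorithm computes only primal points, and its progress is measured by $\psi(x)=\min_s\phi(x,s)$. Mizuno and Nagasawa [5] made the method strictly monotone. Liao [4] replaced the unknown weight $\delta$ by a computable weight $\omega$, and proved that the resulting algorithm keeps the $O(\sqrt n\,t)$ bound [4, Theorem 2.5]. (Our descriptions of [5] and [8] follow the account in [4].)

Liao's proof, the only one known to us, has three stages before the usual descent estimate can be applied. It first quotes Todd's result that $\phi(x,\cdot)$ has a unique minimizer. It then bounds the projected gradient at that minimizer from below, for all potential parameters $q\ge n+\sqrt n$. This is done by contradiction, using a centrality estimate and a gap estimate for an updated slack together with a lemma of Ye. Finally, a three-case argument compares $\omega$ with $\delta$, and in the hardest case it applies the gradient bound with a second value of $q$.

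We compare $\omega$ with $\delta$ directly. In the only case that needs an argument, the algorithm's own direction supplies a slack whose potential is at most $\sqrt n\ln((n+\sqrt n)/\omega)$. Since $\phi(x,s)\ge\sqrt n\ln x^Ts$, every slack that is at least as good has $\delta\ge\omega$. The first two stages disappear, the third becomes one identity, and $q$ stays fixed. The two estimates on $\phi$ that we use are those already needed to take a step and to count the iterations.

The ingredients are classical. The slack in Proposition 2.2 has the form of the dual update of [1, 10], which also appears in [4, 8]. Lemma 2.1 is standard [3, 10], and bounding both primal and dual moves with the remainder $-r-\ln(1-r)$ is familiar from the theory of Nesterov and Nemirovskii [6]. Our contribution is to form the slack at $\omega$ instead of $\delta$, and to read $\delta\ge\omega$ off its potential.

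Section 2 contains the whole proof. Section 3 notes that the same argument handles Liao's $c$–model and Todd's basic algorithm.

## 2 The $\psi$–model

Let $A$ be an $m\times n$ matrix, and consider the dual pair

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}
$$

$$
\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{D}
$$

Write $F_+(P)$ for the set of feasible $x>0$, $F_+(D)$ for the set of feasible slacks $s>0$, and $v(P)$ for the optimal value. We assume that both sets are nonempty, as they are under the hypotheses of [4]. As in [4], we exclude the trivial case of an objective that is constant on the feasible set. Thus $c^Tx>v(P)$ on $F_+(P)$. Norms are Euclidean, and $e$ is the vector of ones.

Fix $q:=n+\sqrt n$. For arbitrary positive vectors $x$ and $s$, let

$$
\phi(x,s):=q\ln(x^Ts)-\sum_j\ln(x_js_j)-n\ln n ,
$$

and for $x\in F_+(P)$ let

$$
\psi(x):=\inf\{\phi(x,s):s\in F_+(D)\}.
$$

This is Todd's function, but we shall not need to know that the infimum is attained.

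The function $\phi$ depends only on the products $x_js_j$. So if $X$ is the diagonal matrix of the current iterate, the substitution $(A,c,x,s)\to(AX,Xc,X^{-1}x,Xs)$ preserves feasibility, $\phi$ and $\psi$. We describe each iteration in this scaled space, where the current iterate is $e$.

Let $P_A$ be the orthogonal projection onto the null space of $A$. Put $e_p:=P_Ae$ and $c_p:=P_Ac$; the latter is nonzero because the objective is not constant. Define

$$
d_\beta:=e_p-\beta c_p,\qquad \alpha:=c_p^Te_p/\|c_p\|^2 .
$$

A vector $s>0$ lies in $F_+(D)$ exactly when $P_As=c_p$. Hence, for all real $\beta$ and all $s\in F_+(D)$,

$$
d_\beta=P_A(e-\beta s),\qquad c_p^Td_\beta=(\alpha-\beta)\|c_p\|^2. \tag{1}
$$

We begin with the two standard estimates.

**Lemma 2.1** *For any $x>0$, $s>0$ and $\|h\|<1$,*

$$
\phi(x,s)\ge\sqrt n\ln(x^Ts), \tag{2}
$$

$$
\phi(e+h,s)\le\phi(e,s)+\Big(\frac{q}{e^Ts}\,s-e\Big)^Th-\|h\|-\ln(1-\|h\|). \tag{3}
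$$

**Proof.** Inequality (2) is the arithmetic-geometric mean inequality for the numbers $x_js_j$. For (3), we have

$$
\begin{aligned}
\phi(e+h,s)-\phi(e,s)&=q\ln\Big(1+\frac{s^Th}{e^Ts}\Big)-\sum_j\ln(1+h_j)\\
&\le \frac{q\,s^Th}{e^Ts}-e^Th+\sum_{i\ge2}\frac{\|h\|^i}{i}.
\end{aligned}
$$

Here we used $\ln(1+u)\le u$ on the first term, and the logarithmic series with $\sum_j|h_j|^i\le\|h\|^i$ for $i\ge2$ on the second. The last sum equals $-\|h\|-\ln(1-\|h\|)$. $\square$

The next statement is the key step.

**Proposition 2.2** *Let $\beta>0$ and $\|d_\beta\|\le1/2$. Then $\hat s:=(e-d_\beta)/\beta$ lies in $F_+(D)$, and every $s>0$ with $\phi(e,s)\le\phi(e,\hat s)$ satisfies $q/e^Ts\ge\beta$.*

**Proof.** We have $\hat s>0$ and $P_A\hat s=(e_p-d_\beta)/\beta=c_p$, so $\hat s\in F_+(D)$.

Since $\phi$ depends only on products, $\phi(e,\hat s)=\phi(e-d_\beta,\,e/\beta)$. Apply (3) with $h=-d_\beta$ and with $e/\beta$ in place of $s$. The vector in parentheses is then the unit vector $e/\sqrt n$, so the linear term is at most $\|h\|$. Also $\phi(e,e/\beta)=\sqrt n\ln(n/\beta)$ and $-\ln(1-\|h\|)\le\ln2$. Together with (2), this gives

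$$
\sqrt n\ln(e^Ts)\ \le\ \phi(e,s)\ \le\ \phi(e,\hat s)\ \le\ \sqrt n\ln\frac n\beta+\ln2\ \le\ \sqrt n\ln\frac q\beta . \tag{4}
$$

The last step is Bernoulli's inequality $(1+1/\sqrt n)^{\sqrt n}\ge2$. Hence $e^Ts\le q/\beta$. $\square$

Liao's algorithm starts from $x^0\in F_+(P)$ and has two parameters, a threshold $\bar\eta$ and a step size $\lambda\in(0,1)$. In [4] the threshold is at most $\frac12-\frac1{16n}$. We allow any $\bar\eta\in(0,\frac12]$.

**Algorithm 1** (Liao [4]; one iteration in the scaled space). Compute

$$
\omega:=\min\{\beta\ge\max(0,\alpha):\ \|d_\beta\|\ge\bar\eta\},\qquad d:=d_\omega/\|d_\omega\|,
$$

and move to $x_+:=e+\lambda d$.

This formula combines the two cases in [4], since $\alpha$ has the sign of $c_p^Te_p$. The minimum exists because $c_p\ne0$, and $x_+\in F_+(P)$ because $Ad=0$ and $\lambda<1$.

**Lemma 2.3** *For every $s\in F_+(D)$ there is an $s_+\in F_+(D)$, either equal to $s$ or with $\phi(e,s_+)<\phi(e,s)$, such that $\delta:=q/e^Ts_+$ satisfies $d_\delta^Td\ge\bar\eta$.*

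**Proof.** If $\omega=\max(0,\alpha)$, take $s_+=s$. Otherwise $\omega>0$, and $\|d_\omega\|=\bar\eta\le1/2$ by continuity, so Proposition 2.2 applies with $\beta=\omega$. Then take $s_+=\hat s$ if $\phi(e,\hat s)<\phi(e,s)$, and $s_+=s$ if not. With these choices,

$$
\omega>\alpha\quad\Longrightarrow\quad\delta\ge\omega ; \tag{5}
$$

this is trivial if $\omega=0$, and it is Proposition 2.2 if $\omega>0$. Since $\omega\ge\alpha$, (1) and (5) give

$$
(d_\delta-d_\omega)^Td_\omega=(\delta-\omega)(\omega-\alpha)\|c_p\|^2\ge0 .
$$

Therefore $d_\delta^Td\ge\|d_\omega\|\ge\bar\eta$. $\square$

The guaranteed decrease will be

$$
\gamma:=\lambda\bar\eta+\lambda+\ln(1-\lambda)\ \ge\ \lambda\bar\eta-\frac{\lambda^2}{2(1-\lambda)} .
$$

The right-hand side is the decrease obtained in [4], so $\gamma>0$ for every choice of parameters covered there. For $\bar\eta=0.4$, Liao's step sizes $0.4$ and $0.2$ give $\gamma>0.049$ and $\gamma>0.056$. For any threshold, the step $\lambda=\bar\eta/(1+\bar\eta)$ gives $\gamma=\bar\eta-\ln(1+\bar\eta)>0$, which exceeds $0.094$ at $\bar\eta=1/2$.

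**Theorem 2.4** *Fix $\bar\eta\in(0,\frac12]$ and $\lambda\in(0,1)$ with $\gamma>0$, and let $x^0,x^1,\dots$ be the iterates of Algorithm 1.*

*(a) For each $k$ and each $s\in F_+(D)$ there is an $s_+\in F_+(D)$ with*

$$
\phi(x^{k+1},s_+)\le\phi(x^k,s)-\gamma ,
$$

*and one can take $s_+=s$ if $s$ minimizes $\phi(x^k,\cdot)$ over $F_+(D)$. Moreover, $\psi(x^{k+1})\le\psi(x^k)-\gamma$.*

*(b) For any $s^0\in F_+(D)$, we have $c^Tx^k-v(P)\le2^{-t}$ whenever*

$$
k\ge\big(\phi(x^0,s^0)+\sqrt n\,t\ln2\big)/\gamma .
$$

*In particular, $O(\sqrt n\,t)$ iterations suffice if $\phi(x^0,s^0)=O(\sqrt n\,t)$.*

**Proof.** Scale so that $x^k=e$, and take $s_+$ and $\delta$ from Lemma 2.3. If $s$ is a minimizer, then necessarily $s_+=s$. Since $P_Ad=d$, (1) gives $(\delta s_+-e)^Td=-d_\delta^Td\le-\bar\eta$. Now (3) with $h=\lambda d$ yields

$$
\phi(x_+,s_+)\le\phi(e,s_+)-\gamma\le\phi(e,s)-\gamma .
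$$

The left side is at least $\psi(x_+)$, so taking the infimum over $s$ completes (a).

By weak duality, $c^Tx^k-v(P)\le(x^k)^Ts$ for every $s\in F_+(D)$. Hence (2) and (a) give

$$
\sqrt n\ln\big(c^Tx^k-v(P)\big)\le\psi(x^k)\le\phi(x^0,s^0)-k\gamma ,
$$

and (b) follows. $\square$

## 3 The $c$–model and Todd's basic algorithm

The proof of Theorem 2.4 applies to any unit vector $d$ with $Ad=0$ and $d_\delta^Td\ge\tau>0$, where $\delta$ is the number constructed in Lemma 2.3. The decrease is then $\lambda\tau+\lambda+\ln(1-\lambda)$, which is positive for small $\lambda$. Two other rules for choosing $d$ meet this condition because of (5).

In the $c$–model of [4], one takes $\bar\eta=0.4$ and requires $d_\beta^Td\ge\tau$ for all $\beta\ge a$. Here $a=\omega$ if $\omega>\alpha$, and $a=0$ otherwise; this is the number $a_\delta$ of [4, (12)]. By (5) we have $\delta\ge a$, so every such direction satisfies the condition.

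Todd's basic algorithm uses $d=d_\alpha/\|d_\alpha\|$ if $\|d_\alpha\|\ge0.3$, and $d=-c_p/\|c_p\|$ otherwise. For the analysis, define $\omega$ and $\delta$ using $\bar\eta=1/2$, and note that $c_p^Td_\alpha=0$. In the first case, $d_\delta^Td=\|d_\alpha\|\ge0.3$. In the second case $\omega>\alpha$, so (1) and (5) give

$$
d_\delta^Td=(\delta-\alpha)\|c_p\|\ge(\omega-\alpha)\|c_p\|=\sqrt{\|d_\omega\|^2-\|d_\alpha\|^2}\ge0.4 .
$$

Thus the condition holds with $\tau=0.3$. The value quoted in [4] from Todd's analysis is $0.25$.

## 4 Conclusion

The difficulty in analyzing these algorithms is that the weight $\delta$ is never computed. The chain (4) bounds it from below by the same inequality that turns a small potential into a small duality gap at the end of the run. For fixed step sizes, nothing more about $\delta$ is needed. We have not considered the lower-bound procedures and line searches of [4], which play no part in the theorem proved here.
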